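# COHERENCE REWARDS WITHOUT COUNT SEPARATION: SHARP ADVANTAGE VARIANCE AT COLD START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with pass/fail rewards stalls when every sampled program is wrong. PC-GRPO instead rewards agreement among $K$ programs on $N$ unit tests. Its advantage variance is known to be $\Omega(1/K)$ under *count separation*, which requires a dominant mode that leads on every test and a constant-factor gap between two counts. In this paper, we remove that hypothesis. For fixed $N$ and large $K$, uniformly over all policies, we prove that with high probability an independently sampled group either has variance $\Omega(1/K)$ or is unanimous or completely fragmented on each test. In the second case, no count-based reward gives a signal. We also derive an exact formula for the expected variance and a lower bound with the optimal constant. For nonconstant tests whose output probabilities are bounded below, the variance is $\Omega(1/(KN))$ with high probability whenever $N=o(K^2)$, under arbitrary dependence among the tests, and this range is sharp. Finally, under count separation itself, we improve the known bound by a factor of order $\log^2K$, again with the optimal constant. All of these results hold for the unmodified Minimax reward of PC-GRPO.

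## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO; Shao et al., 2024) learns from reward differences within a group of samples. On hard programming problems all candidates fail, and binary rewards leave no differences to learn from.

**The Problem.** PC-GRPO (Anonymous, 2026) scores each program by an estimate of the log-probability of its outputs, averaged over tests. The Advantage Variance Separation theorem of that paper (its Theorem 3) guarantees variance of order $1/(KN^2)$ under two conditions on the sampled group. A constant fraction of the group must produce a plurality output on every test, and some program must trail that plurality by a constant factor. Both conditions can fail at cold start. Different programs may err on different tests, so that none follows the plurality throughout, and competing outputs may be equally likely. Even large gaps on individual tests can cancel in the average.

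**The Idea of the Solution.** Cancellation is unstable under resampling. We show that, for a typical pair of candidates, many of their peers can be resampled in ways that move all the per-test reward differences in the same direction. The total difference is therefore unlikely to lie near zero.

**Theoretical Justification.** A random coloring produces these resampling moves, and a bound on families without long chains turns them into anti-concentration. For many tests we use an orthogonal expansion whose levels are all nonnegative. Both arguments need control of the individual Minimax coefficients, which we extract from their binomial averages.

Our contributions are:

1. **Removing Count Separation:** Except with small probability, the variance is $\Omega(1/K)$ as soon as some test shows both an agreement and a disagreement (Theorem 2). This condition is also necessary. Under the original hypothesis, the optimal bound has order $\log^2K/K$ (Theorem 4).
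2. **Exact Expected Variance:** We compute the expected variance for every policy and identify its optimal floor as a sum of $\chi^2$-dependences between tests (Theorem 5).
3. **A Sharp Limit on the Test Suite:** For tests without rare outputs, the floor $1/(KN)$ holds with high probability when $N=o(K^2)$, and it can fail once $N$ is of order $K^2$ (Theorems 6 and 7).

**Related Work.** *Coherence rewards* and the Minimax estimator come from Mohri et al. (2026a;b). The closest result is Theorem 3 of Anonymous (2026), whose appendix gives examples of exact cancellation and supports their rarity by experiment. *Majority rewards* are used by Zuo et al. (2025) and, on generated test inputs, by Xu et al. (2026). *Zero-variance groups* for binary rewards are analyzed by Bay & Yearick (2026). Among analyses of *group-dependent rewards*, Hwang & Hwang (2026) compute the variance of one sample's linear agreement reward on a single answer, and Gao et al. (2026) compute the mean GRPO update. Those computations do not bound the probability that nonlinear rewards cancel across dependent tests. Our *tools* are the chain argument of Erdős (1945), the random coloring behind Tuza's (1987) set-pair inequality, the bivariate binomial expansion of Aitken & Gonin (1935), and a dimension-free concentration-function bound (Esseen, 1968; Siegel, 1982). The compactness step in Lemma 1 follows classical Tauberian reasoning (Korevaar, 2004).

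## 2 PROBLEM FORMULATION

**Groups and cells.** Fix tests $u_1,\dots,u_N$ and a policy $\pi$ on a finite set of programs. The group $Y_1,\dots,Y_K$, with $K\ge4$, is i.i.d. from $\pi$. This covers filtering by seed tests, after conditioning on the number of survivors. It also covers random tests drawn independently of the group. Correctness plays no role below, so every result applies when pass@1 is zero.

A *cell* $e=(j,v)$ consists of the programs that output $v$ on $u_j$. Cells of different tests are regarded as distinct. We write $\mathbf 1_e$ for the indicator of $e$, $p_e$ for its probability, $p_{ef}$ for the probability of $e\cap f$, and $n_e=\sum_i\mathbf 1_e(Y_i)$ for its count.

**Rewards.** A *lookup* is a nondecreasing vector $c=(c_0,\dots,c_{K-1})$. Candidate $i$ receives the leave-one-out reward
$$R_i=\frac\beta N S_i,\qquad S_i=\sum_e\mathbf 1_e(Y_i)\,c_{n_e-1},$$
where $\beta>0$. The variance of the centered advantages is
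$$V=\frac1K\sum_i(R_i-\bar R)^2=\frac{\beta^2}{KN^2}\,W,\qquad W=\sum_i(S_i-\bar S)^2=\frac1K\sum_{i<l}(S_i-S_l)^2. \tag{1}$$
In this notation, the guarantee of Anonymous (2026) is $W=\Omega(1)$ under count separation. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Split groups.** A group is *split* if $2\le n_e\le K-1$ for some cell $e$. Otherwise, on each test the outputs are all equal or all distinct, and $V=0$ for every lookup.

**Illustrative example.** Let three equally likely behaviors output $100$, $010$ and $001$ on three tests. With probability tending to one, the plurality vector is $000$, which no program produces, so count separation fails. All three behaviors have the same expected reward, and a group with equal numbers of each has $V=0$. Nevertheless, our results give $\mathbb EV\sim\beta^2/(2K)$, and $V=\Omega(1/K)$ with high probability.

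## 3 REWARD FRAMEWORK

**Admissible lookups.** For $X\sim\mathrm{Bin}(K-1,p)$, put
$$P_c(p)=\mathbb E\,c_X,\qquad \epsilon(c)=\sup_{0<p\le1}p\,|P_c(p)-\log p|.$$
A *Minimax lookup*, as used by PC-GRPO, is any minimizer of $\epsilon(c)$ subject to $c_0\le\dots\le c_{K-1}\le0$. We call a lookup *admissible* if $\epsilon(c)\le1/K$.

The *harmonic lookup* $h_x=-\sum_{k=x+1}^{K-1}1/k$ is the digamma correction familiar from entropy estimation (Grassberger, 1988). Since $P_h'(p)=(1-(1-p)^{K-1})/p$ and $P_h(1)=0$,
$$P_h(p)-\log p=\sum_{k\ge K}\frac{(1-p)^k}{k}\in\Big[0,\frac1{Kp}\Big]. \tag{2}$$
Thus $h$ is admissible, and hence so is every Minimax lookup.

**From averages to coefficients.** A Minimax lookup can be constant on runs of counts. The next lemma shows that these runs are asymptotically shorter than the square root of the count, and that a single agreement is always rewarded.

**Lemma 1 (Regularity of the Lookup).**

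1. *There is a bounded nonincreasing function $\omega$, with $\omega(\lambda)\to0$ as $\lambda\to\infty$, such that for every $K$, every admissible $c$ and every $x$,*
$$\Big|c_x-\log\frac{x+1}K\Big|\le\frac{\omega(x+1)}{\sqrt{x+1}}.$$
2. *For all sufficiently large $K$, every Minimax lookup has $c_1-c_0\ge1/20$.*

The proof is in Appendix B. We set $\theta(\lambda)=C_1\big(\omega(\lambda/2)+\lambda^{-1/2}\big)$, where the absolute constant $C_1\ge1$ is fixed in Appendix D.1. This function is nonincreasing and tends to zero.

## 4 THEORETICAL ANALYSIS AND FUNDAMENTAL LIMITS

We address three questions: (1) *Which groups carry a signal?* (2) *How large is it on average?* (3) *How many tests can be averaged before that average stops being typical?* Proofs are in Appendices C and D.

### 4.1 Cold-Start Signal Without Count Separation

**Theorem 2 (Advantage Variance for Every Policy).** *Let $c$ be a Minimax or harmonic lookup. There are numbers $\delta_{K,N}$, tending to zero as $K\to\infty$ for each fixed $N$, such that for every policy, every $N$ tests and every $t>0$,*
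$$\mathbb P\Big(\text{the group is split and }V<\frac{t\beta^2}{KN^2}\Big)\le CN2^N\sqrt t+\delta_{K,N}.$$

Thus being split, which is necessary for any signal, is also sufficient for $V=\Omega(1/K)$ outside an event of arbitrarily small probability. The policy may vary with $K$, have any number of outputs, and couple the tests arbitrarily. The main step shows that the other tests are unlikely to cancel one fluctuating count.

**Theorem 3 (One Output Suffices).** *Suppose some cell has probability $p\in(0,1)$.*

1. *For every admissible lookup and every $t>0$,*
$$\mathbb P\big(W<t(1-p)^2\big)\le C2^N\Big(\sqrt t+\frac{\theta(Kp)}{\sqrt{1-p}}\Big).$$
2. *For every strictly increasing lookup, $\mathbb P(V=0)\le10\cdot2^N/\sqrt{Kp(1-p)}$.*

For one fair binary test with counts $m$ and $K-m$, we have $W=\frac{m(K-m)}K(c_{m-1}-c_{K-m-1})^2$. For admissible lookups, Lemma 1 and the central limit theorem show that $W$ converges in law to $\chi^2_1$. So the scale $1/K$ and the factor $\sqrt t$ are both optimal. Exact ties at even $K$ show that the rate $K^{-1/2}$ in Part (2) is optimal too.

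When count separation does hold, it gives more than was previously known.

**Theorem 4 (Optimal Bound for Separated Groups).** *Fix $\alpha>0$ and let $c$ be admissible. Consider any group in which at least $\alpha K$ candidates produce a plurality output on every test. Suppose that on some test an observed output trails the plurality count by at least $\sqrt K\log^2K$. Then*
$$V\ge(1-o(1))\frac{\beta^2\log^2K}{KN^2},$$
*where the $o(1)$ term depends only on $K$ and $\alpha$. The leading constant $1$ is optimal.*

Count separation forces a gap of order $K$, so for large $K$ it implies this hypothesis. Theorem 4 therefore strengthens Part (2) of the original theorem on each individual group.

### 4.2 The Exact Expected Variance

In Sections 4.2 and 4.3 we discard cells of probability $0$ or $1$, which do not affect $V$. Let $n=K-2$ and $s_e=\sqrt{p_e(1-p_e)}$. Let $\rho_{ef}$ be the correlation of $\mathbf 1_e$ and $\mathbf 1_f$, and let $\Delta$ be the forward difference. Define
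$$a_{e,k}=\binom nk^{1/2}s_e^{k+1}\,\mathbb E(\Delta^kc)_{\mathrm{Bin}(n-k,p_e)},\qquad \ell(y)=\sum_e\mathbf 1_e(y)\,\mathbb E\,c_{\mathrm{Bin}(n,p_e)}.$$
For a set $H$ of cells, put
$$D(H)=\sum_{e,f\in H}\frac{(p_{ef}-p_ep_f)^2}{p_ep_f}=\sum_{e,f\in H}(1-p_e)(1-p_f)\rho_{ef}^2.$$
When $H$ contains all cells, this is the sum of Pearson's $\chi^2$-dependence over all ordered pairs of tests.

**Theorem 5 (Exact Formula and Optimal Floor).**

1. *For every lookup,*
$$\mathbb EW=(K-1)\sum_{k=0}^nL_k,\qquad L_k=\sum_{e,f}a_{e,k}a_{f,k}\,\rho_{ef}^{k+1}\ge0,\qquad L_0=\operatorname{Var}_\pi\ell.$$
2. *Let $c$ be admissible, $\lambda\ge1$, $\gamma\in(0,1)$ and $\kappa:=\theta(\lambda)/\sqrt\gamma\le1$. Let $H=\{e:\lambda/K\le p_e\le1-\gamma\}$, and let $k_j$ be the number of cells of test $j$ in $H$. Then*
$$\mathbb EW\ge(K-1)\operatorname{Var}_\pi\ell+(1-\kappa)^2D(H),\qquad D(H)\ge\sum_j(k_j-1)_+.$$
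3. *If, in addition, $H$ contains all cells, then*
$$\mathbb EW\le(K-1)\operatorname{Var}_\pi\ell+\tfrac{K-1}{K-2}(1+\kappa)^2D(H).$$

Part (2) places no condition on the cells outside $H$. In particular, if each test has $m\ge2$ outputs of probability bounded below, then
$$\mathbb EV\ge(1-o(1))\frac{\beta^2(m-1)}{KN},$$
uniformly in $N$ and in the dependence among tests. By Part (3), pairwise independent uniform $m$-valued outputs attain this bound.

### 4.3 Large Test Suites and a Fundamental Limit

The factor $2^N$ in Theorem 2 disappears when no output is rare.

**Theorem 6 (High-Probability Floor for Many Tests).** *In the setting of Theorem 5(3), suppose $D:=D(H)>0$ and let $B=\max_{y:\pi(y)>0}\sum_e\mathbf 1_e(y)/p_e$. For every $t>0$,*
$$\mathbb P(W<tD)\le C\Big(\sqrt t+\Big(\frac{B}{K\sqrt D}\Big)^{1/2}+\kappa^{2/3}\Big).$$
*In particular, suppose every test is nonconstant and each of its possible outputs has probability at least a fixed $\gamma>0$. Then, uniformly in $N$ and $\pi$ as $K\to\infty$,*
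$$\mathbb P\Big(V<\frac{t\beta^2}{KN}\Big)\le C\sqrt t+C\Big(\frac N{\gamma^2K^2}\Big)^{1/4}+o(1).$$

The restriction $N=o(K^2)$ cannot be relaxed.

**Theorem 7 (Failure at Quadratically Many Tests).** *Let $N=2^d-1\ge2K$ and $\kappa=\sqrt2\,\theta(K/2)$. There is a policy whose $N$ test outputs are pairwise independent fair bits and for which, under every admissible lookup,*
$$\mathbb P\Big(V\le\frac{\kappa\beta^2}{KN}\Big)\ge e^{-K^2/N}-2\kappa.$$

Here $\kappa\to0$, while $\mathbb EV\sim\beta^2/(KN)$ by Theorem 5. Once $N\gg K^2$, almost every group has variance of smaller order than the mean.

## 5 CONCLUSION

Count separation is unnecessary for the cold-start guarantee of PC-GRPO. With a fixed test suite and a large independent group, the only obstruction that persists with substantial probability is that every test is unanimous or completely fragmented. With a growing suite and no rare outputs, the optimal floor is of order $1/(KN)$, and it is guaranteed with high probability precisely in the range $N=o(K^2)$. Appendix A describes the scope of these results.

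## A LIMITATIONS

**Sampling model.** Theorem 4 holds for any group and any tests satisfying its hypothesis. The probabilistic results require i.i.d. candidates, and tests chosen independently of them. They do not cover orbit mixing or adaptive test generation. All results use integer counts, as the original theorem does, and none covers soft pseudo-counts.

**Constants.** The decay of $\omega$ is proved by compactness, so our asymptotic bounds give no numerical guarantee at $K=16$. Theorem 5(1) is exact at that size. We do not claim that the factor $2^N$ is optimal.

**Variance and direction.** Like the original theorem, ours concern the size of the advantages and do not imply progress toward correctness. By identity (6) below, the mean unstandardized update is proportional to $\operatorname{Cov}_\pi(\ell,\nabla\log\pi)$; compare Gao et al. (2026). When $\ell$ is constant, the guaranteed variance comes from sampling fluctuations and this mean is zero.

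## B REGULARITY OF THE LOOKUP

We repeatedly use the bound $\mathbb E(X+1)^{-1}\le1/((m+1)p)$ for $X\sim\mathrm{Bin}(m,p)$.

### B.1 Proof of Lemma 1, Part (1)

Write $M=K-1$, $w=x+1$ and $d_x=c_x-\log(w/K)$.

*Increments.* Suppose $x<x'\le\min\{M,x+\lceil\sqrt w\rceil\}$. Define $p\le q$ by
$$Mp=\max\{w/4,\;w-2\sqrt w\},\qquad Mq=\min\{M,\;w+8\sqrt w\},$$
and couple the corresponding $M$-trial binomials so that $X_p\le X_q$. The Markov and Chebyshev inequalities give $\mathbb P(X_p>x)\le1/4$ and $\mathbb P(X_q<x')\le1/4$. By monotonicity and admissibility,
$$\tfrac12(c_{x'}-c_x)\le P_c(q)-P_c(p)\le\log\frac qp+\frac2{Kp}\le\frac{48}{\sqrt w}.$$
Summing over consecutive windows gives, for all $x'\ge x$,
$$c_{x'}-c_x\le C\big(w^{-1/2}+(x'-x)/w\big). \tag{3}$$

*A uniform bound.* Let $X\sim\mathrm{Bin}(M,w/K)$ and $m=\min\{X+1,w\}$. Then $\mathbb E(X-x)^2\le w+1$. Also
$$\mathbb E(X+1)^{-2}\le2\,\mathbb E\frac1{(X+1)(X+2)}\le\frac2{w^2},$$
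so $\mathbb Em^{-2}\le3/w^2$. By (3), Jensen and Cauchy–Schwarz,
$$\mathbb E|c_X-c_x|\le C\,\mathbb E\big[m^{-1/2}+|X-x|/m\big]\le C/\sqrt w.$$
Since $|\mathbb Ec_X-\log(w/K)|\le1/w$, we obtain $\sqrt w\,|d_x|\le C_0$ for an absolute constant $C_0$.

*Decay.* Define $\omega(\lambda)$ as the supremum of $\sqrt w\,|d_x|$ over all $K$, all admissible $c$ and all $w\ge\lambda$. Suppose it does not tend to zero. Then there is a sequence of triples $(K,c,x)$ with $w\to\infty$, $w/K\to p_*\in[0,1]$ and $\sqrt w\,|d_x|\ge\delta>0$. Along it, set
$$u(s)=\sqrt w\,\big(c_{x+\lfloor s\sqrt w\rfloor}-\log(w/K)\big),$$
with the index clipped to $[0,M]$. This function is nondecreasing, and $\delta\le|u(0)|\le C_0$.

For fixed real $t$ and large $w$, let
$$p_t=\min\{1,(w+t\sqrt w)/K\},\qquad X\sim\mathrm{Bin}(M,p_t),\qquad Z_t=(X-x)/\sqrt w.$$
Then $u(Z_t)=\sqrt w\,d_X+\sqrt w\log((X+1)/w)$. This is bounded in $L^2$ along the sequence. Indeed, $w\,\mathbb Ed_X^2\le C_0^2w/(Kp_t)$, and $|\log(a/b)|\le|a-b|/\sqrt{ab}$ gives
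$$w\,\mathbb E\log^2\frac{X+1}w\le\mathbb E\frac{(X+1-w)^2}{X+1}\le1+\frac{(Kp_t-w)^2}{Kp_t}.$$
Admissibility gives
$$\mathbb Eu(Z_t)=\sqrt w\log(Kp_t/w)+o(1). \tag{4}$$

Suppose first that $p_*=1$, and take $t=\delta/2$. The variances of $Z_{\pm t}$ tend to zero, and $X=M\ge x$ whenever $p_t=1$. Hence $Z_t\ge0$ and $Z_{-t}\le0$ each hold with probability tending to one. Monotonicity, the $L^2$ bound and (4) yield $|u(0)|\le\delta/2+o(1)$, a contradiction.

Now suppose that $p_*<1$. Then $Z_t$ converges in law to $t+\sqrt{1-p_*}\,G$, with $G$ standard normal. By the uniform bound and Helly's theorem, a subsequence of the functions $u$ converges pointwise to a nondecreasing $u_*$ with $|u_*(s)-s|\le C_0$. Monotone functions converge continuously at each continuity point of their limit. Uniform integrability and (4) therefore give
$$\mathbb E\,u_*\big(t+\sqrt{1-p_*}\,G\big)=t\qquad\text{for all }t.$$
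So the bounded function $u_*(s)-s$ has zero convolution with a Gaussian density. By completeness of the normal location family, it vanishes almost everywhere. Monotonicity then forces $u_*(0)=0$, again a contradiction. □

### B.2 Proof of Lemma 1, Part (2)

*An upper bound on the optimal bias.* Let $\tilde c$ be the harmonic lookup with its entry at $0$ lowered by $3/4$. It is feasible. Write $1-p=e^{-x/K}$ and $E_1(x)=\int_x^\infty e^{-u}u^{-1}du$. The sum in (2) lies between $E_1(x)$ and $E_1(x)+e^{-x}/K$. Therefore
$$Kp\,\big(P_{\tilde c}(p)-\log p\big)\longrightarrow\psi(x):=x\big(E_1(x)-\tfrac34e^{-x}\big).$$
The convergence is uniform in $x>0$, because it is uniform on bounded sets and both sides are $O((1+x)e^{-x/2})$.

The function $I(x)=e^xE_1(x)=\int_0^\infty e^{-u}(x+u)^{-1}du$ is convex and satisfies $1/(1+x)\le I(x)<1/x$. Since $1/(1+x)\ge3/4-x/4$,
$$\psi(x)\ge-x^2e^{-x}/4\ge-e^{-2}>-0.14.$$
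At a positive maximum of $\psi$, the equation $\psi'=0$ gives $I(x)=(7-3x)/4$. Hence $\psi(x)=xe^{-x}(1-3x/4)$ there, and $x<4/3$.

The convex function $I(x)-(7-3x)/4$ is negative at $4/3$. It is also negative at $1/5$: the standard bound $E_1(x)\le-\gamma_{\rm E}-\log x+x$, with Euler's constant $\gamma_{\rm E}>0.577$, gives $I(1/5)<1.51<1.6$. So the maximum lies in $(0,1/5)$. On that interval $xe^{-x}(1-3x/4)$ is increasing, and therefore $\psi\le0.17e^{-1/5}<0.14$.

Consequently, every Minimax lookup $c$ has $\epsilon(c)\le0.15/K$ for large $K$.

*The first increment.* We have $P_c'=\sum_k(c_{k+1}-c_k)b_k$, where $b_k(p)=(K-1)\mathbb P(\mathrm{Bin}(K-2,p)=k)$ has integral $1$ on $[0,1]$. Let $(p_1,p_2,p_3)=(1/4,1,3)/K$. For $k\ge1$ the ratio $b_k/b_1$ is nondecreasing in $p$, so
$$\frac{\int_{p_1}^{p_2}b_k}{\int_{p_2}^{p_3}b_k}\le\frac{\int_{p_1}^{p_2}b_1}{\int_{p_2}^{p_3}b_1}\longrightarrow\frac{\frac54e^{-1/4}-2e^{-1}}{2e^{-1}-4e^{-3}}<0.45.$$
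For large $K$, it follows that
$$P_c(p_2)-P_c(p_1)\le c_1-c_0+0.45\big(P_c(p_3)-P_c(p_2)\big).$$
Inserting the bias bound gives
$$c_1-c_0\ge(\log4-0.75)-0.45(\log3+0.2)>1/20.\qquad\square$$

## C GUARANTEES FOR THE COLD-START SIGNAL

### C.1 Proof of Theorem 3

Let $e$ be the given cell and $\sigma^2=Kp(1-p)$. Suppose an integer $k\ge1$ and a number $g>0$ satisfy
$$c_{x+k}-c_x\ge g\quad\text{whenever}\quad x+1\ge Kp/2\ \text{ and }\ x+1+k\le\min\{2Kp,K\}.$$
We prove that
$$\mathbb P(W<\sigma^2g^2/32)\le10\cdot2^Nk/\sigma. \tag{5}$$
We may assume $\sigma\ge1$.

*Compatible pairs.* Call $a=(y,y')$ an *oriented pair* if $y\in e$ and $y'\notin e$. Let $\mu$ be $\pi\otimes\pi$ conditioned on this event. Let $A^+(a)$ be the set of cells containing $y$ but not $y'$, and $A^-(a)$ the set containing $y'$ but not $y$. These sets are disjoint, each has at most $N$ elements, and $e\in A^+(a)$.

Call oriented pairs $a,b$ *compatible* if $A^+(a)\cap A^-(b)=A^-(a)\cap A^+(b)=\emptyset$. Let $q(a)$ be the $\mu$-mass of the pairs compatible with $a$.

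Color all cells red or blue, independently and uniformly. Let $\mathcal G$ consist of the pairs $a$ in the support of $\mu$ with $A^+(a)$ all red and $A^-(a)$ all blue. Any two members of $\mathcal G$ are compatible, so $q(a)\ge\mu(\mathcal G)$ on $\mathcal G$. Hence $\sum_{a\in\mathcal G}\mu(a)/q(a)\le1$. Each pair in the support belongs to $\mathcal G$ with probability at least $4^{-N}$. Averaging over colorings gives $\mathbb E_\mu q^{-1}\le4^N$, and therefore $\mathbb E_\mu q^{-1/2}\le2^N$.

*One pair of candidates.* Let $\mathcal E=\{|n_e-Kp|\le\sigma^2/2\}$. Call $(i,l)$ *bad* if $(Y_i,Y_l)$ is oriented, $\mathcal E$ holds, and $|S_i-S_l|<g/2$. Condition on $(Y_1,Y_2)=a$ for an oriented pair $a$. Then
$$S_1-S_2=\sum_{f\in A^+(a)}c_{n_f-1}-\sum_{f\in A^-(a)}c_{n_f-1}.$$
Generate each remaining candidate by drawing two independent programs and selecting one with a fair coin. Call its index *active* if the two draws, in some order, form an oriented pair compatible with $a$. The number $m$ of active indices is $\mathrm{Bin}(K-2,\,2p(1-p)q(a))$.

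Condition further on all the draws and on the inactive coins. The set $J$ of active indices at which the program in $e$ is selected is a uniform subset of the active indices. Adding an index with oriented pair $b$ to $J$ raises the counts in $A^+(b)$ and lowers those in $A^-(b)$. By compatibility, no signed term of $S_1-S_2$ decreases. Moreover, $n_e$ increases by one.

Suppose $J\subset J'$ both satisfy $\mathcal E$ and $|J'\setminus J|\ge k$. Their values of $S_1-S_2$ then differ by at least $g$, so they cannot both make $(1,2)$ bad. The sets that make $(1,2)$ bad thus contain no chain of $k+1$ sets.

By Erdős (1945), a family of subsets of an $m$-set with no such chain has size at most the sum of the $k$ largest binomial coefficients $\binom mj$. This is at most $k2^m/\sqrt{m+1}$. Since $\mathbb E[(m+1)^{-1}\mid a]\le1/(\sigma^2q(a))$, we get
$$\mathbb P\big((1,2)\text{ is bad}\big)\le p(1-p)\,\frac k\sigma\,\mathbb E_\mu q^{-1/2}\le p(1-p)\frac{2^Nk}\sigma.$$

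*The whole group.* By Markov's inequality, there are at most $K\sigma^2/8$ bad pairs, except with probability $8\cdot2^Nk/\sigma$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le4/\sigma^2$. On $\mathcal E$ the group contains $n_e(K-n_e)\ge K\sigma^2/4$ oriented pairs. Outside the two exceptional events, at least $K\sigma^2/8$ pairs therefore have score gap at least $g/2$. Now (1) proves (5).

*Conclusion.* For Part (2), take $k=1$ and let $g$ be the smallest increment of $c$. For Part (1), take
$$k=\Big\lceil\max\big\{12\,\omega(Kp/2)\sqrt{Kp},\ \sigma\sqrt{512t}\big\}\Big\rceil.$$
In the required range of $x$, Lemma 1 gives
$$c_{x+k}-c_x\ge\frac k{2Kp}-\frac{2\,\omega(Kp/2)}{\sqrt{Kp/2}}\ge\frac k{4Kp}=:g.$$
Then $\sigma^2g^2/32\ge t(1-p)^2$ and $k/\sigma\le C\big(\sqrt t+\theta(Kp)/\sqrt{1-p}\big)$. Substituting in (5) completes the proof. □

### C.2 Proof of Theorem 2

We may assume $t<1/800$, since the bound is otherwise trivial for large $C$. We may also assume that $K$ is large in terms of $N$. Set $\lambda=(\log K)/(8N)$. Call a cell *rare* if $p_e<\lambda/K$ and *dominant* if $p_e>1-1/(2N)$.

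*Case 1: some cell is neither.* Theorem 3(1), applied with $4N^2t$ in place of $t$, gives
$$\mathbb P(W<t)\le C2^N\big(2N\sqrt t+\sqrt{2N}\,\theta(\lambda)\big).$$
This suffices because $\theta(\lambda)\to0$.

*Case 2: every cell is rare or dominant.* Call a test *diffuse* if it has no dominant cell. Call a candidate *regular* if it lies in every dominant cell. Call it *isolated* if it is regular and shares its output with no peer on any diffuse test. The following three events have probability tending to one, at a rate depending only on $K$ and $N$.

(i) *Some candidate is isolated.* A given candidate is isolated with probability at least $\frac12(1-N\lambda/K)^{K-1}\ge\frac12K^{-1/4}$. Replacing one candidate changes the number of isolated candidates by at most $N+1$, because each cell of a diffuse test contains at most one of them. By the bounded-differences inequality, none exists with probability at most $\exp(-\sqrt K/(2(N+1)^2))$.

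(ii) *Every rare cell has count at most $m=\lceil\log^2K\rceil$.* A union bound over candidates and tests bounds the failure probability by $KN\lambda^m/m!$, which tends to zero.

(iii) *Every dominant cell has count at least $K/4$.* There are at most $N$ such cells, each of probability above $1/2$, so Hoeffding's inequality applies.

Assume these events and that the group is split. By Lemma 1, an occupied rare cell contributes $-\log K+O(\log\log K)$ to a score, and a dominant cell contributes $O(1)$.

If some candidate is not regular, it lies in at least one more rare cell than an isolated candidate. Their scores differ by at least $\log K-O(N\log\log K)\ge1$.

Otherwise all the non-diffuse tests are unanimous. Since the group is split, two candidates agree on a diffuse test. An isolated candidate has the minimum possible score $c_0$ on every diffuse test, so either of these two outscores it by at least $c_1-c_0$. This is at least $1/20$ for a Minimax lookup by Lemma 1, and equals $1$ for the harmonic lookup.

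In both situations two scores differ by at least $1/20$, so $W\ge1/800>t$. Taking $\delta_{K,N}$ to be the larger of the error terms in the two cases proves the theorem. □

### C.3 Proof of Theorem 4

Let $a\ge\alpha K$ candidates follow a plurality on every test. They all have the same score. On the separating test, let $m\ge\alpha K$ be the plurality count and $m'\ge1$ the trailing count. By monotonicity, each of these $m'$ candidates scores at least $g=c_{m-1}-c_{m'-1}$ below the first $a$.

The quantity $W$ is at least the centered sum of squares of these $a+m'$ scores. Lemma 1 therefore gives
$$W\ge\frac{am'}{a+m'}\,g^2\ge\frac a{a+m'}\big(f(m')-2C_0\big)_+^2,\qquad f(x)=\sqrt x\log\frac mx.$$
The function $f$ increases up to $m/e^2$ and then decreases. Let $K$ be large.

If $m'\le\sqrt K$, then $f(m')\ge f(1)\ge\log(\alpha K)$ and $a/(a+m')=1-o(1)$, which proves the bound.

If $m'>\sqrt K$, evaluating $f$ at the endpoints $\sqrt K$ and $m-\sqrt K\log^2K$ gives
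$$f(m')\ge\min\big\{K^{1/4}\log(\alpha\sqrt K),\ \tfrac12\log^2K\big\}.$$
Since $a/(a+m')\ge\alpha$, we obtain $W\ge\log^2K$.

For optimality, take $K-1$ identical candidates and one that differs on a single test. Then $W=\frac{K-1}K(c_{K-2}-c_0)^2=(1+o(1))\log^2K$ by Lemma 1. Anonymous (2026) already notes the upper bound $W=O(\log^2K)$ for this group. □

## D EXPECTED VARIANCE AND LARGE TEST SUITES

### D.1 Linearizing the Lookup

**Lemma 8 (Linearization).** *Let $c$ be admissible, $\lambda=Kp\ge1$ and $T\sim\mathrm{Bin}(n,p)$, where $n=K-2$. Then $r=c_T-\mathbb Ec_T-(T-np)/(np)$ satisfies $\mathbb Er^2\le\theta(\lambda)^2/(np)$.*

*Proof.* Put $z=(T+1)/\lambda$. With $d_x$ as in Appendix B.1, the variable $r$ is the centered version of
$$d_T+(\log z-z+1)+\Big(\frac1\lambda-\frac2K\cdot\frac T{np}\Big).$$
The last term has second moment at most $C/\lambda^2$.

On $\{z\ge1/2\}$, we have $d_T^2\le2\omega(\lambda/2)^2/\lambda$ and $|\log z-z+1|\le2(z-1)^2$. The binomial fourth moment gives $\mathbb E(z-1)^4\le C/\lambda^2$.

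The event $\{z<1/2\}$ has probability at most $Ce^{-\lambda/C}$ by Chernoff's bound. On it, the first two terms are bounded in absolute value by $C_0$ and $\lambda$.

Altogether, $\mathbb Er^2\le C\big(\omega(\lambda/2)^2/\lambda+\lambda^{-2}\big)$. Since $np\le\lambda$, a sufficiently large absolute constant $C_1$ gives the claim. □

### D.2 Proof of Theorem 5

*Part (1).* Let $T_e$ count the candidates among $Y_3,\dots,Y_K$ that lie in $e$. Cells shared by $Y_1$ and $Y_2$ cancel in the difference of their scores. For a cell containing exactly one of them, $n_e-1=T_e$. Hence
$$S_1-S_2=\sum_e\big(\mathbf 1_e(Y_1)-\mathbf 1_e(Y_2)\big)c_{T_e}. \tag{6}$$
Put $\xi_e=(\mathbf 1_e-p_e)/s_e$ and $\xi_{e,J}=\prod_{l\in J}\xi_e(Y_l)$ for $J\subseteq\{3,\dots,K\}$. For fixed $e$, these products form an orthonormal basis for the functions of $(\mathbf 1_e(Y_l))_{l\ge3}$. Applying $\mathbb E[F(\mathbf 1_e)\xi_e]=s_e(F(1)-F(0))$ in each coordinate of $J$ gives
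$$s_e\,c_{T_e}=\sum_J\binom n{|J|}^{-1/2}a_{e,|J|}\,\xi_{e,J}. \tag{7}$$
Independence of the candidates gives $\mathbb E[\xi_{e,J}\xi_{f,J'}]=\rho_{ef}^{|J|}\mathbf 1\{J=J'\}$. The counts $T_e$ are also independent of $(Y_1,Y_2)$. Thus
$$\mathbb E(S_1-S_2)^2=2\sum_{e,f}s_es_f\rho_{ef}\,\mathbb E[c_{T_e}c_{T_f}]=2\sum_kL_k,$$
and (1) yields the formula. Entrywise powers of a correlation matrix are positive semidefinite by the Schur product theorem, so $L_k\ge0$. The identity $L_0=\operatorname{Var}_\pi\ell$ follows from the definitions.

*Part (2).* For $e\in H$, decompose $c_{T_e}$ as in Lemma 8, with remainder $r_e$. In the normalization (7), the linear term has coefficient $(1-p_e)/\sqrt n$ at level one and zero elsewhere. The remainder is centered, and its coefficients $b_{e,k}$ satisfy
$$\sum_{k\ge1}b_{e,k}^2=s_e^2\,\mathbb Er_e^2\le\frac{\kappa^2(1-p_e)^2}n. \tag{8}$$
Hence $a_{e,1}\ge(1-\kappa)(1-p_e)/\sqrt n$ on $H$.

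Monotonicity of $c$ gives $a_{e,1}\ge0$ for every cell. Every summand of $L_1$ is therefore nonnegative, and we may discard those involving a cell outside $H$. This gives $L_1\ge(1-\kappa)^2D(H)/n$, and the bound on $\mathbb EW$ follows.

Finally, let the $k_j$ cells of test $j$ in $H$ have total mass $m_j$. Pairs of these cells contribute $k_j-2m_j+m_j^2\ge k_j-1$ to $D(H)$. All contributions are nonnegative.

*Part (3).* For $k\ge1$ we have $|\rho_{ef}|^{k+1}\le\rho_{ef}^2$. By (8) and the triangle inequality,
$$\Big(\sum_{k\ge1}a_{e,k}^2\Big)^{1/2}\le(1+\kappa)\frac{1-p_e}{\sqrt n}.$$
Cauchy–Schwarz now gives $\sum_{k\ge1}L_k\le(1+\kappa)^2D(H)/n$. □

### D.3 Proof of Theorem 6

We use a known inequality of the Esseen (1968) and Siegel (1982) type, and include its short proof.

**Lemma 9 (Dimension-Free Anti-Concentration).** *Let $\zeta_1,\dots,\zeta_L$, $L\ge2$, be i.i.d. vectors in a Euclidean space. Let $r>0$ and $\Lambda=L\,\mathbb E\min\{\|\zeta_1-\zeta_2\|^2/r^2,1\}>0$. For every vector $b$,*
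$$\mathbb P\Big(\Big\|b+\sum_l\zeta_l\Big\|\le r\Big)\le C/\sqrt\Lambda.$$

*Proof.* Scale to $r=1$. Let $G$ be standard Gaussian, let $f$ be the characteristic function of $\zeta_1$, and let $Z=\zeta_1-\zeta_2$. Since $\mathbf 1\{\|x\|\le1\}\le e^{1/2}\,\mathbb Ee^{i\langle G,x\rangle}$, the probability is at most
$$e^{1/2}\,\mathbb E|f(G)|^L\le e^{1/2}\,\mathbb E_G\exp\Big(-\frac L2\,\mathbb E_Z\big(1-\cos\langle G,Z\rangle\big)\Big).$$
Apply Jensen's inequality under the law of $Z$ reweighted by $\min\{\|Z\|^2,1\}$. It remains to bound, uniformly in $a>0$,
$$\mathbb E\exp\Big(-\frac{\Lambda(1-\cos ag)}{2\min\{a^2,1\}}\Big),\qquad g\sim\mathcal N(0,1).$$
Partition the line into the intervals $|ag-2\pi k|\le\pi$, $k\in\mathbb Z$. On each, $1-\cos ag\ge2(ag-2\pi k)^2/\pi^2$. The Lebesgue integral of the exponential over one interval is thus at most $C\min\{a,1\}/(a\sqrt\Lambda)$. The maxima of the normal density on these intervals sum to at most $C(1+a)$. The product is at most $C/\sqrt\Lambda$. □

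*Linear part and remainder.* Put $\phi(y)=(\mathbf 1_e(y)/\sqrt{p_e})_e$. By (6) and Lemma 8, for $i\ne l$,
$$S_i-S_l=\ell(Y_i)-\ell(Y_l)+\frac1n\sum_{k\ne i,l}\big\langle\phi(Y_i)-\phi(Y_l),\,\phi(Y_k)-\mathbb E\phi\big\rangle+E_{il}, \tag{9}$$
where $E_{12}=\sum_e(\mathbf 1_e(Y_1)-\mathbf 1_e(Y_2))r_e$ and the other $E_{il}$ are defined symmetrically. The computation in Appendix D.2, together with (8), gives
$$\mathbb EE_{il}^2=2\sum_{k\ge1}\sum_{e,f}b_{e,k}b_{f,k}\,\rho_{ef}^{k+1}\le\frac{2\kappa^2D}n. \tag{10}$$

Let $m=\lfloor K/4\rfloor\ge n/8$, and let $v_i=\phi(Y_{2i-1})-\phi(Y_{2i})$ for $i\le m$. Then
$$n\,(S_{2i-1}-S_{2i})_{i\le m}=b+\sum_{l>2m}\zeta_l+n\,(E_{2i-1,2i})_{i\le m},\qquad \zeta_l=\big(\langle v_i,\phi(Y_l)\rangle\big)_{i\le m},$$
where $b$ depends only on $Y_1,\dots,Y_{2m}$. Conditionally on those candidates, the $\zeta_l$ are i.i.d. Set
$$\tau=\frac B{m\sqrt D},\qquad\nu=\max\{512t,\ 4\tau,\ \kappa^{4/3}\},\qquad r^2=\nu m^2D.$$
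We may assume $\nu\le1$, since otherwise the theorem is trivial.

*The conditional spread.* Let $v$ be an independent copy of $v_1$ and $\Gamma=\mathbb Evv^\top=2\operatorname{Cov}\phi$. Then $\operatorname{tr}\Gamma^2=4D$ and $\|v\|^2\le2B$. The variable $v^\top\Gamma v$ has mean $4D$ and is at most $4B\sqrt D$, so its second moment is at most $16BD^{3/2}$. For $Q=\sum_{i\le m}\langle v_i,v\rangle^2$, it follows that
$$\mathbb EQ=4mD,\qquad\mathbb EQ^2\le16mB^2D+16m^2BD^{3/2}=16m^3D^2(\tau^2+\tau).$$
Let $F=\mathbb E_v\min\{Q,r^2\}$, a function of $v_1,\dots,v_m$. Since $\min\{Q,r^2\}\ge Q-Q^2/(4r^2)$ and $4\tau\le\nu\le1$, we have $\mathbb EF\ge2mD$.

Deleting the $i$-th term of $Q$ changes $F$ by at most $v_i^\top\Gamma v_i$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le16mBD^{3/2}=16\tau m^2D^2.$$
Thus $F\ge mD$ except with probability at most $16\tau\le4\nu$.

*Conclusion.* When $F\ge mD$, Lemma 9 applies conditionally, with $\Lambda=(K-2m)F/r^2\ge2/\nu$. Hence $\|b+\sum_l\zeta_l\|>r$ except with total probability $C\sqrt\nu$. By (10) and Markov's inequality, the remainder vector has norm at most $r/2$, except with probability $64\kappa^2/\nu\le64\kappa^{2/3}$. Outside these exceptional events,
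$$W\ge\frac12\sum_{i\le m}(S_{2i-1}-S_{2i})^2\ge\frac{r^2}{8n^2}\ge\frac{\nu D}{512}\ge tD.$$
This proves the first bound. For the second, take $\lambda=\gamma K$. Every cell then lies in $H$, $B\le N/\gamma$, and $D\ge N$ by Theorem 5(2). □

### D.4 Proof of Theorem 7

Let the policy be uniform on $\mathbb F_2^d$. Index the tests by the nonzero $u\in\mathbb F_2^d$, with output $y(u)=u\cdot y$. These outputs are pairwise independent fair bits, so $D=N$. Both $\ell(y)$ and $\langle\phi(y),\mathbb E\phi\rangle$ are constant in $y$.

Any two distinct programs agree on exactly $2^{d-1}-1$ tests. Hence $\langle\phi(y),\phi(y')\rangle$ takes the same value for all $y\ne y'$. On the event $\mathcal D$ that all $K$ candidates are distinct, (9) therefore reduces to $S_i-S_l=E_{il}$. By (1) and (10), with $\lambda=K/2$ and $\gamma=1/2$,
$$\mathbb E[W\mathbf 1_{\mathcal D}]\le\frac{K-1}{K-2}\,\kappa^2N\le2\kappa^2N.$$
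Markov's inequality gives $\mathbb P(\mathcal D\text{ and }W>\kappa N)\le2\kappa$. Finally, $N\ge2K$ implies
$$\mathbb P(\mathcal D)=\prod_{i=0}^{K-1}(1-i2^{-d})\ge e^{-K^2/N}.$$
Subtracting these two bounds proves the theorem. □
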